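# Exponentially Many Breakpoints in Analytical Value Iteration on a Four-State MDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that plan against a deadline can use the CPH algorithm of Marecki, Topol and Tambe, which performs value iteration in closed form when action durations are exponential. Its cost is governed by the number of pieces of the value functions. We show that this number can grow exponentially on one fixed MDP. For every integer $b\ge2$ there is an MDP with four states and $O(b)$ actions whose exact $n$-th value functions and policy need more than $b^{n-4}$ time intervals. This MDP has real parameters; five states suffice for rational ones. We prove that growth on a fixed MDP is at most exponential, improving a factorial bound. It is at most linear with two states. With three states it is at most quadratic, provided that actions are interruptible or rewards depend only on the state entered. Finally, we construct one rational ten-state MDP for which looking up the exact action of iteration $n$ at a given time is PSPACE-hard, with $n$ in unary. The lower bounds concern exact or high-precision iterates, since the oscillations behind them have size $2^{-\Theta(n^2)}$.

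**Categories and Subject Descriptors**

I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search—*dynamic programming*

**General Terms**

Algorithms, Theory

**Keywords**

Continuous State Markov Decision Process, Value Iteration, Breakpoints, Lower Bounds, PSPACE-Hardness

## 1. INTRODUCTION

An autonomous vehicle with limited time or energy must choose its actions according to how much of that resource remains. Its value functions therefore have a real argument, and a planner needs a finite way to store them. Time-dependent MDPs [3] and Lazy Approximation [6] use piecewise linear or piecewise constant functions. CPH [9, 8] avoids approximating the convolution: for exponential durations, every value function is piecewise of the form $c-e^{-\lambda t}\,\mathrm{poly}(t)$, and each piece is updated by a simple vector operation. Its authors argue that few real numbers suffice to store these functions, but they do not bound the number of pieces. We ask whether the number is at least polynomial in the iteration count $n$ when the MDP is fixed.

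Three lines of work bear on this question: *finiteness results*, *piece counting* and *hardness results*. The first shows that optimal policies of continuous-time MDPs switch finitely often [10, 12], which underlies the conditional decidability result of [7]. However, it concerns the limit of value iteration, whereas CPH stores the iterates.

The closest work is on piece counting. Fearnley, Rabe, Schewe and Zhang [4, Lemma 11] study a piecewise polynomial relative of CPH. They show that iteration $n$ multiplies the number of pieces by $O(n|S||A|^2)$. The same root count applies to CPH and gives $n!\,2^{O(n)}$ pieces for a fixed MDP. They doubt that their bound is tight, and we know of no superpolynomial lower bound.

In discrete time, finding the action chosen by value iteration takes polynomial time for unary $n$ [11]. It is EXPTIME-complete for binary $n$ when the MDP is part of the input [1]. Kawamura [5] constructs a Lipschitz differential equation with a PSPACE-hard solution, but its right-hand side has structure at infinitely many scales. A fixed MDP supplies only finitely many linear pieces.

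In contrast, we show that value iteration can create such scales by itself. We make three contributions. First, a fixed four-state MDP can multiply its breakpoints by any prescribed factor in every iteration (Theorem 1). Second, on a fixed ten-state MDP no representation of the exact policies has both polynomial size and polynomial lookup time, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Theorem 2). Third, we prove upper bounds (Theorems 3 and 4). They show that the worst growth on a fixed MDP is $2^{\Theta(n)}$. They also show that four states are optimal for interruptible actions, and within one of optimal in the model of [9].

## 2. ILLUSTRATIVE EXAMPLE

We first describe the mechanism informally. After rescaling, a Bellman update applies a piecewise linear map to a curve of value differences and integrates the result over time. Composing piecewise linear maps is a familiar source of exponentially many oscillations [15]. Integration is the obstacle here, because it raises the degree of each piece and turns small imbalances into drifts that overwhelm fast oscillations.

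Let two value differences $(u,v)$ run a lap around the triangle $(0,0),(1,0),(1,2)$. The lap crosses the wedge $\frac12\le v/u\le\frac32$ once, with $u$ constant, and we make it cross at constant speed. Now use a map that vanishes outside the wedge. This map sees only a stretch on which the curve is affine in time. We can therefore choose it so that its integral runs exactly $b$ smaller laps, each of which again crosses the wedge at constant speed. The degree does not grow and no drift arises. After $m$ updates there are $b^m$ laps.

This takes one state for $u$, one for $v$ and one reference state. A fourth state acts as a timer that starts the process in exactly one iteration.

## 3. CONTINUOUS STATE MDPS

### 3.1 Model

We use the model of [9], with time scaled so that $\lambda=1$. The states are $S=\{0,\dots,d\}$, each with at most $|A|$ actions, and $t\in[0,\Delta]$ is the time to the deadline. Action $a$ in state $s$ has duration density $p(t)=e^{-t}$ and leads to $s'$ with probability $P(s'|s,a)$. If it finishes in time, it earns a reward with expectation $R(s,a)$. Writing $\diamond$ for convolution, value iteration sets $V^0=0$ and updates all states simultaneously by

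$$V^{n+1}_s=\max_a Q^{n+1}_{s,a},\qquad Q^{n+1}_{s,a}=R(s,a)(1-e^{-t})+\sum_{s'}P(s'|s,a)\,Y^n_{s'},\qquad Y^n_s=p\diamond V^n_s .$$

These actions are *atomic*, which is our default. We also treat *interruptible* actions, where the choice may be revised until the transition occurs, as is usual for continuous-time MDPs. In that case

$$V^{n+1}_s=p\diamond\max_a Q^{n+1}_{s,a},\qquad Q^{n+1}_{s,a}=R(s,a)+\sum_{s'}P(s'|s,a)\,Y^n_{s'},\qquad Y^n_s=V^n_s .$$

A *policy of iteration $n$* chooses a maximizer of $Q^n_{s,a}(t)$ for all $s$ and $t$. A *$\xi$-greedy* policy chooses actions within $\xi$ of the maximum.

### 3.2 Notation

A *gamma function* has the form $c-e^{-t}\,\mathrm{poly}(t)$. Let $N(n)$ be the least number of intervals into which $[0,\Delta]$ can be cut so that every $V^n_s$ is one gamma function on each. Let $M(n)$ be the least number such that some policy of iteration $n$ is independent of time inside each. Convolution with $p$ preserves the piecewise gamma form and adds no breakpoints [9, Section 4.1]. Hence

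$$N(n)\le 1+\sum_{j=1}^n\big(M(j)-1\big).\tag{1}$$

Put $Z(t)=e^t-1$ for atomic actions and $Z(t)=e^t$ for interruptible ones. Define

$$X_{n,s}=e^t(Y^n_s-Y^n_0)\quad(1\le s\le d),\qquad W_n=(Z,X_n),$$

$$L_{s,a}(Z,X)=R(s,a)Z+\sum_{s'\ge1}P(s'|s,a)X_{s'},\qquad F_s=\max_aL_{s,a}-\max_aL_{0,a}.$$

In both models $e^tQ^{n+1}_{s,a}=e^tY^n_0+L_{s,a}(W_n)$. Since $e^t(p\diamond g)(t)=\int_0^te^\tau g(\tau)\,d\tau$, we obtain

$$X_0=0,\qquad X_{n+1}(t)=\int_0^tF(W_n(\tau))\,d\tau .\tag{2}$$

We write $x_+=\max(x,0)$, and we name each state $s\ge1$ after its coordinate of $X$.

### 3.3 From Maps to MDPs

Call a function of $(Z,X)$ *PL* if it is built from linear forms by sums, scalar multiples, maxima and minima. Every PL function can be written as $g-h$, where $g$ and $h$ are maxima of finitely many linear forms, because

$$\max(g-h,\,g'-h')=\max(g+h',\,g'+h)-(h+h').\tag{3}$$

Let $\|g\|$ be the largest $\ell^1$-norm of the $X$-coefficients of a form in $g$. We call $\|g\|+\|h\|$ the *slope* of the representation. The next lemma removes subtraction with a common offset, a device also used in [1].

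**LEMMA 1.** *Let $F_s=g_s-h_s$, for $1\le s\le d$, have slopes that sum to at most $1/(d+1)$. Then $F$ is the map of an MDP with $d+1$ states and all rewards at least $1$. The MDP is rational if the forms are.*

PROOF. Put $G_0=\sum_sh_s$ and $G_s=g_s+\sum_{s'\ne s}h_{s'}$. Each $G_s$ is a maximum of forms $cZ+\gamma\cdot X$ with $\|\gamma\|_1\le1/(d+1)$. For each such form, give state $s$ an action with reward $c$. It moves to $s'\ge1$ with probability $\frac1{d+1}+\gamma_{s'}$ and to $0$ with probability $\frac1{d+1}-\sum_{s'}\gamma_{s'}$. Then $\max_aL_{s,a}=G_s+\frac1{d+1}\sum_{s'}X_{s'}$, and $G_s-G_0=F_s$. Adding one constant to all rewards leaves $F$ unchanged. □

## 4. EXPONENTIAL LOWER BOUND

In this section we show that a fixed MDP can (i) produce timed pulses, (ii) use them to start a single wedge crossing, and (iii) replace each crossing by $b$ crossings in every later iteration. For use in Section 5, we also let the crossings carry data.

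Fix $b\ge2$, $k\ge0$ and $w^0\in\mathbb Q^k$. Fix bounded maps $H_1,\dots,H_b:\mathbb R^k\to[-K,K]^k$, with $K$ a positive integer, built from rational affine functions by sums, rational multiples, maxima and minima. They define lists of vectors. List $0$ consists of $w^0$. If list $m$ is $w_1,w_2,\dots$, then list $m+1$ consists of the partial sums of

$$H_1(w_1),\dots,H_b(w_1),\ H_1(w_2),\dots,H_b(w_2),\ \dots\tag{4}$$

Thus list $m$ has $b^m$ entries. The coordinates of $X$ will be one or two timer coordinates, two scalars $u,v$, and a vector $y\in\mathbb R^k$.

### 4.1 Timers

Let $t_i=(i+1)/5$ for $0\le i\le4$. We need an index $n_0$ and nonnegative PL functions $B_0,\dots,B_3$ of $Z$ and the timer coordinates such that

$$B_i(W_n(t))=\begin{cases}0&n<n_0,\\ \beta_i(t)&n\ge n_0,\end{cases}$$

where $\beta_i$ vanishes outside $[t_i,t_{i+1}]$ and has integral $1$. In both constructions below, $c_i$ is the constant that normalizes this integral.

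*One-state timer ($n_0=1$).* Let $F_T=Z$. Then $T_0=0$ and $T_n=\int_0^tZ$ for $n\ge1$. The ratio $T_n/Z$ is $1-t/(e^t-1)$ for atomic actions and $1-e^{-t}$ for interruptible ones. Both are positive and strictly increasing for $t>0$. With $\rho_i$ the value of the ratio at $t_i$, take

$$B_i=c_i\min(T-\rho_iZ,\ \rho_{i+1}Z-T)_+ .$$

*Rational two-state timer ($n_0=2$, atomic actions).* Add a coordinate $U$ with $F_U=\eta T$, where $\eta=\frac1{2(d+1)}$. Then $U_0=U_1=0$ and $U_n=\eta(e^t-1-t-t^2/2)$ for $n\ge2$. For $n\ge2$, the forms $\mu_1=Z-T$ and $\mu_2=2(T-U/\eta)$ therefore evaluate to $t$ and $t^2$. Take

$$B_i=c_i\min(\mu_2-t_i\mu_1,\ t_{i+1}\mu_1-\mu_2,\ K_0U)_+ ,$$

where the integer $K_0$ satisfies $K_0U_2\ge1$ on $[t_0,1]$. Then $\beta_i(t)=c_i\,t\min(t-t_i,\,t_{i+1}-t)_+$, and $c_i$ is rational.

### 4.2 Laps

Let $\Lambda(\sigma)=(\sigma+1)_+-2\sigma_++(\sigma-1)_+$ be the unit hat function, and let $r(\sigma)=\min(1,\sigma_+)$. For $h\in[-K,K]^k$, define the velocity $\mathrm{lap}(\sigma,h)$ by its components

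$$\begin{aligned}\mathrm{lap}_u&=\Lambda(\sigma-1)-\Lambda(\sigma-6),\\ \mathrm{lap}_v&=\Lambda(\sigma-3)+\Lambda(\sigma-4)-2\Lambda(\sigma-6),\\ \mathrm{lap}_y&=K\big(r(\sigma-1+h/K)-r(\sigma-1)\big),\end{aligned}$$

where the last line is read coordinatewise. This velocity vanishes outside $0<\sigma<7$. Its $y$-component vanishes for $\sigma\ge3$ and has integral exactly $h$. The integrals of the other two components from $0$ to $\sigma$ behave as follows.

| $\sigma$ | $[0,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ | $[5,7]$ |
|---|---|---|---|---|---|
| $u$ | rises to $1$ | $1$ | $1$ | $1$ | falls to $0$ |
| $v$ | $0$ | rises to $\frac12$ | $\sigma-\frac52$ | rises to $2$ | $2u$ |

We place $b$ laps in a row and define, for $u>0$,

$$\varphi(\sigma,w)=\sum_{i=1}^b\mathrm{lap}\big(\sigma-7(i-1),H_i(w)\big),\qquad \Phi(u,v,y)=u\,\varphi\Big(7b\Big(\frac vu-\frac12\Big),\frac yu\Big).$$

Replacing each additive constant $c$ in this expression by $cu$ shows that $\Phi$ extends to a rational PL map. Since $\varphi$ is bounded, continuity gives $\Phi=0$ when $u=0$. Also $\Phi=0$ when $u>0$ and $v/u\notin(\frac12,\frac32)$.

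### 4.3 The Cascade

For a small rational $\delta>0$, put $\Theta=\delta B_0+(\delta^5B_2-\delta v_+)_+-\delta B_3$ and

$$\begin{aligned}F_u&=\Theta+\delta\Phi_u,\\ F_v&=\min(\delta^3B_1,\ \delta u_+)-\delta^3B_3+\delta^2(-v)_++\delta\Phi_v,\\ F_y&=\Theta\,w^0+\delta\Phi_y .\end{aligned}\tag{5}$$

By (3), these functions have slopes $O(\delta)$ as $\delta\to0$. The timer contributes slope at most $\eta$. We fix $\delta\le\frac12$ so small that Lemma 1 applies and $\delta\beta_i\le1$ for all $i$. This defines the MDP.

Write $(u_j,v_j,y_j)$ for the corresponding coordinates of $X_{n_0+j}$. They vanish for $j\le0$. Let $I(t)=\int_0^t\beta_3$ and $c=\int_{t_3}^1I$, so that $0<c<\frac15$.

**LEMMA 2.** *For $t\ge1$ we have $(u_2,v_2,y_2)=\delta^5(1,\ t-1+c,\ w^0)$. For $j\ge3$ we have $(u_j,v_j,y_j)(1)=0$.*

PROOF. We first compute the iterates without the $\Phi$ terms. Then $y_j=u_jw^0$, and iterate $j\ge1$ is driven by iterate $j-1$ as follows.

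- On $[t_0,t_1]$, every $u_j$ rises to $\delta$.
- On $[t_1,t_2]$, $v_1$ stays $0$ because $u_0=0$. For $j\ge2$ we have $v_j'=\min(\delta^3\beta_1,\delta^2)=\delta^3\beta_1$, so $v_j$ rises to $\delta^3$.
- On $[t_2,t_3]$, $u_1$ and $u_2$ gain $\delta^5$ because $v_0=v_1=0$. For $j\ge3$ we have $u_j'=(\delta^5\beta_2-\delta^4)_+=0$.

For $t\ge t_3$, only the $B_3$ terms and $\delta^2(-v)_+$ remain. They give

$$\begin{aligned}(u_1,v_1)&=\big(\delta(1-I)+\delta^5,\ -\delta^3I\big),\\ (u_2,v_2)&=\Big(\delta(1-I)+\delta^5,\ \delta^3(1-I)+\delta^5\textstyle\int_{t_3}^tI\Big),\\ (u_j,v_j)&=(1-I)(\delta,\delta^3)\qquad(j\ge3).\end{aligned}$$

All these functions satisfy $u_j\ge0$ and $v_j\le u_j/2$ on $[0,1]$, and for $j\le1$ they do so at all times. Hence $\Phi$ vanishes on them there. By induction on $j$, they are the true iterates on $[0,1]$, and at all times for $j\le2$. The lemma follows since $I=1$ for $t\ge1$. □

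Let $\alpha_m=\delta^{m+5}(7b)^{-m(m+1)/2}$.

**LEMMA 3.** *For each $m\ge0$ there are $b^m$ disjoint closed intervals of length $(7b)^{-m}$ in $(1,3)$, called the cells of level $m$, such that $(u,v,y)=(u_{m+2},v_{m+2},y_{m+2})$ has the following properties on $[1,\infty)$.*

*(i) On the $i$-th cell from the left, $u=\alpha_m$, the ratio $v/u$ increases affinely from $\frac12$ to $\frac32$, and $y/u$ is the $i$-th entry of list $m$.*

*(ii) Everywhere $v\ge0$, and outside the cells $\Phi(u,v,y)=0$.*

PROOF. For $m=0$, Lemma 2 gives the claim with the cell $[\frac32-c,\frac52-c]$.

Assume the claim for $m$. The next iterate vanishes at $t=1$ by Lemma 2. For $t\ge1$ the pulses vanish and $v\ge0$, so by (5) its derivative is $\delta\Phi(u,v,y)$. It is therefore constant between cells.

On a cell with entry $w$, the quantity $\sigma=7b(v/u-\frac12)$ runs from $0$ to $7b$ at speed $(7b)^{m+1}$. With respect to $\sigma$, the next iterate has derivative

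$$\delta\alpha_m(7b)^{-m-1}\varphi(\sigma,w)=\alpha_{m+1}\varphi(\sigma,w).$$

Its first two coordinates thus run $b$ laps scaled by $\alpha_{m+1}$, each starting and ending at the origin. Take as new cells the intervals

$$7(i-1)+3\le\sigma\le7(i-1)+4,\qquad 1\le i\le b.\tag{6}$$

The table in Section 4.2 gives (ii) and the claims on $u$ and $v$ in (i). In lap $i$, the last coordinate gains $\alpha_{m+1}H_i(w)$ before the new cell begins and is then constant. Its values on the new cells are therefore $\alpha_{m+1}$ times the partial sums of (4). □

### 4.4 Counting Breakpoints

**THEOREM 1.** *For every integer $b\ge2$, with either atomic or interruptible actions, there is a four-state MDP with real parameters and $O(b)$ actions such that*

$$N(n)>b^{n-4}\quad\text{and}\quad M(n)>b^{n-4}\qquad\text{for all }n\ge4,\ \Delta\ge3 .$$

*For a constant $C=C(b)$ and all $\xi\le2^{-Cn^2}$, every $\xi$-greedy policy of iteration $n$ also needs more than $b^{n-4}$ intervals. With atomic actions there is a rational five-state MDP with $O(b)$ actions and $N(n),M(n)>b^{n-5}$ for all $n\ge5$ and $\Delta\ge3$.*

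PROOF. Take $k=0$. The states are $0,T,u,v$, together with $U$ for the rational timer.

Each component of $\Phi$ is a linear combination of $O(b)$ terms $(v-\theta u)_+$. A nonnegative combination of such terms is convex, and it is linear on each of $O(b)$ sectors of the plane. It is thus a maximum of $O(b)$ forms. The other terms of (5) involve a number of forms independent of $b$. So each $G_s$ in Lemma 1 is a maximum of $O(b)$ forms, which bounds the number of actions.

Let $n=n_0+m+3$. On a cell of level $m$, the curve $W_{n-1}$ is analytic, whereas

$$F_u(W_{n-1}(t))=\delta\alpha_m\,\varphi_u(\sigma(t))\tag{7}$$

has a corner in the interior of the cell. If the actions at states $u$ and $0$ were constant there, (7) would be a linear form in $W_{n-1}$ and hence analytic. So the policy switches inside every cell.

Moreover, (7) equals $e^t(V^n_u-V^n_0)$ for atomic actions, and the derivative of that function for interruptible ones. Gamma functions are analytic, so the interior of every cell also contains a breakpoint of $V^n_u$ or $V^n_0$. Thus $N(n),M(n)>b^m$.

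Finally, use the one-state timer and suppose that a $\xi$-greedy policy is constant inside a cell. The coordinates of $W_{n-1}$ lie in the span of $1,t,e^t$ there. So some $g$ in this span is within $e^3\xi$ of (7) on the cell. At $\sigma=0,1,6,7$, the function $\varphi_u$ takes the values $0,1,-1,0$. If $e^3\xi<\delta\alpha_m/2$, then $g$ must rise, fall and rise again, which is impossible because $g'$ is monotone. Since $\alpha_m=2^{-O(n^2)}$, the claim follows. □

### 4.5 Consequences for CPH

For a target error $\epsilon<R_{max}$, where $R_{max}$ is the largest reward, CPH performs

$$n^*=\Big\lceil\log_{1-e^{-\Delta}}\frac{\epsilon}{R_{max}(e^\Delta-1)}\Big\rceil\ \ge\ (e^\Delta-1)\ln\frac{R_{max}}\epsilon$$

iterations. With exact breakpoints, its output on our four-state MDP is therefore doubly exponential in $\Delta$.

A better stopping rule cannot make it polynomial. The number of completed actions is Poisson with mean $\Delta$, and each earns at least $1$. Continuing an optimal $n$-action plan arbitrarily shows that the optimal value $V^*_s(\Delta)$ is at least $V^n_s(\Delta)+\Delta-n$. Every iterate within $\epsilon$ of $V^*$ thus has $n\ge\Delta-\epsilon$, and so $N(n)>b^{\Delta-\epsilon-4}$.

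The implementation in [9] locates breakpoints only up to a tolerance, and so it need not resolve the deep levels of the cascade. For tolerance $\xi$, Theorem 1 still gives an iteration $n=\Theta(\sqrt{\log(1/\xi)})$ at which every $\xi$-greedy policy has $2^{\Omega(\sqrt{\log(1/\xi)})}$ intervals. This is superpolynomial in the number of digits of accuracy.

## 5. HARDNESS OF POLICY LOOKUP

The breakpoints of Theorem 1 follow a regular pattern, so one might hope to compress them. We now use the data coordinates to show that this is not possible in general, under a standard complexity assumption. We encode stacks as in Siegelmann and Sontag [13]. We also cancel each message by a negated copy of its computation, an idea that goes back to Bennett [2] and has a counterpart in [5].

**THEOREM 2.** *There is a fixed rational MDP with ten states, atomic actions and $\Delta=3$, and a state $s^*$ with two actions, for which the following problem is PSPACE-hard: given $n$ in unary and a rational $t$, decide which action has the larger value $Q^n_{s^*,a}(t)$. This holds even under the promise that the two values differ.*

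PROOF. Let $\Pi(x,z)$ be a polynomial-time predicate on bit strings of equal length. Define $\mathrm{val}(x,z)=\Pi(x,z)$ if $|z|=|x|$, and

$$\mathrm{val}(x,z)=\mathrm{NAND}\big(\mathrm{val}(x,z0),\mathrm{val}(x,z1)\big)\qquad\text{if }|z|<|x|.$$

Write $\mathrm{val}(x)$ for the value at the empty $z$. For even $|x|$, it is the truth value of $\exists z_1\forall z_2\cdots\Pi(x,z)$. Quantified Boolean formulas are PSPACE-complete [14]. Padding their codes and adding dummy variables, we can therefore fix $\Pi$ so that computing $\mathrm{val}(x)$ is PSPACE-hard. Fix a two-stack machine that computes $\Pi$ from a stack of pairs $(x_i,z_i)$, clocked so that its polynomial running time depends only on $|x|$.

*Processes.* A process consists of a control state, two stacks and an integer called its *bus*. In each round, every process in a list emits an integer and is replaced by six children. The bus of children 1 to 5 is the sum of the emissions strictly to the left of their parent. Child 6 is dead, and its bus also includes its parent's emission.

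The first list consists of one *Generator* with empty stacks and bus $0$. In the following rules $\varsigma\in\{1,-1,0\}$. Unless stated otherwise, emissions are $0$ and children are dead.

1. *Generator.* Children 1 and 2 are Generators with $0$ and $1$, respectively, pushed on stack 1. Child 3 is *Node*$(0)$ with the same stacks, called a root.
2. *Node*$(\varsigma)$ *with stack 1 nonempty.* Pop a bit $x_i$ from stack 1. Children 1 and 2 are *Node*$(1)$ with $(x_i,0)$ and $(x_i,1)$, respectively, pushed on stack 2. Child 3 is *Reader*$(\varsigma)$. Children 4 and 5 are copies of children 1 and 2 with sign $-1$.
3. *Node*$(\varsigma)$ *with stack 1 empty.* Run the machine, one step per round, always continuing in child 3. On result $\nu$, become *Done*$(\varsigma,\nu)$.
4. *Reader*$(\varsigma)$. Child 3 is *Reader*$(\varsigma)$ if the bus is $0$, *Done*$(\varsigma,0)$ if it is $4$, and *Done*$(\varsigma,1)$ otherwise.
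5. *Done*$(\varsigma,\nu)$. If $\varsigma\ne0$, emit $\varsigma(1+\nu)$. If $\varsigma=0$, continue unchanged in child 3.

*Correctness.* Every string $x$ obtains one root, which spawns a tree of Nodes of depth $|x|$. All its leaves become Done in the same round. We claim that the Readers of each smaller depth become Done together, two rounds after the depth below, with the correct value of $\mathrm{val}$.

We use induction on rounds, for all $x$ at once. In any round, the emitters in the tree of $x$, if there are any, are all the finished processes of one depth $i+1$. The four that belong to a given Node of depth $i$ emit, from left to right,

$$1+\nu_0,\quad 1+\nu_1,\quad -(1+\nu_0),\quad -(1+\nu_1),$$

where $\nu_0,\nu_1$ are the values of its two subtrees. These emissions sum to zero, and the descendants of a process are contiguous in the list. So they affect only the buses of descendants of that Node. The only Reader among these descendants is the Node's own, since deeper Readers have finished. It lies between the second and third emitters. It therefore receives $2+\nu_0+\nu_1$ and computes the NAND. This proves the claim, and it shows that every bus lies in $\{0,\dots,4\}$.

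It follows that in some round $m$, polynomial in $|x|$ and depending only on $|x|$, the root of $x$ has become *Done*$(0,\mathrm{val}(x))$. Its position is reached by $|x|$ choices of child 1 or 2, which push $x$, followed by choices of child 3.

*Encoding.* Give dead processes control code $0$ and empty stacks. Give *Done*$(0,1)$ the code $-1$, and the other control states distinct positive integers. Number the stack symbols $1,\dots,g$. Encode a stack $a_1a_2\dots$, listed from the top, as $\sum_i2a_i(2g+2)^{-i}$. The empty stack has code $0$, and top symbol $a$ places the code in $[\frac{2a}{2g+2},\frac{2a+1}{2g+2}]$. Pushing or popping a known symbol is affine.

A process is now a point $w\in\mathbb R^4$. Let $C_i(w)\in\mathbb R^3$ be the control state and stacks of its $i$-th child, and let $\mathrm{em}(w)$ be its emission. These functions are rational and affine on each of finitely many disjoint closed boxes.

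To extend them to $\mathbb R^4$, clip each affine function to the range $\pm K_1\big(1-K_2\operatorname{dist}_\infty(w,\text{box})\big)_+$ and sum over the boxes. For large integers $K_1,K_2$, this changes no value on a box and gives bounded maps of the kind required in Section 4. With $C_0=0$, put

$$H_i=(C_i-C_{i-1},\,0)\quad(1\le i\le5),\qquad H_6=(-C_5,\,\mathrm{em}).$$

The partial sums of (4) telescope to exactly the next list of processes.

*Reduction.* Apply Section 4 with $b=6$, $k=4$, the rational timer, and $w^0$ the code of the first Generator. This gives nine states. Let $q$ be the state of the control coordinate. Add a tenth state $s^*$ whose two actions have equal rewards and lead to $q$ and to $0$.

Given $x$, let $t$ be the midpoint of the level-$m$ cell that holds the finished root of $x$. Since $c$ is rational, (6) yields $t$ as a rational number in polynomial time. For $n=m+5$, the first action value at $s^*$ minus the second is $e^{-t}X_{m+4,q}(t)$. By Lemma 3, this is $e^{-t}\alpha_m$ times the control code of the root. It is negative if $\mathrm{val}(x)=1$ and positive otherwise. □

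The reduction uses one $n$ for all inputs of a given length. Hence a representation of the policy of iteration $n$ with polynomial size and polynomial lookup time would imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, however long it took to construct.

## 6. UPPER BOUNDS

We now show that the growth rate in Theorem 1 is of the right order, and then consider fewer states.

For continuous $g$ on an interval, let $\mathrm{sc}(g)$ be its number of strict sign alternations. Equivalently, it is the least number of cuts after which $g\ge0$ or $g\le0$ on each part. Merging cuts and applying the mean value theorem give, respectively,

$$\mathrm{sc}(\max(g,h)),\ \mathrm{sc}(\min(g,h))\le\mathrm{sc}(g)+\mathrm{sc}(h),\qquad \mathrm{sc}(g)\le1+\mathrm{sc}(g')\ \text{ for }g\in C^1 .\tag{8}$$

Call $L_{s,a}-L_{s,a'}$ a *tie form*, taking one for each state and unordered pair of actions. Where no tie form changes sign, each state has an action that is best throughout. Thus

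$$M(n)-1\le\sum_{\text{tie forms }\ell}\mathrm{sc}\big(\ell(W_{n-1})\big).\tag{9}$$

Let $D=|A|^{|S|}$. Any linear combination of the $F_s$ has the form $\sum_{s=0}^d\gamma_s\max_aL_{s,a}$. It is therefore a *maximum of minima of at most $D$ linear forms in total*: maximize over the actions at states with $\gamma_s\ge0$, and minimize over the others.

### 6.1 Any Number of States

**THEOREM 3.** *In both models and for every deadline, $N(n)$ and $M(n)$ are at most $|S|\,|A|^{n|S|+2}$.*

PROOF. The case $|A|=1$ is trivial, so let $D\ge2$. Let $z_n$ be the supremum of $\mathrm{sc}(\ell(W_n))$ over all affine functions $\ell$. Since $Z$ is monotone, $z_0\le1$.

By (2), the derivative of $\ell(W_{n+1})$ is a multiple of $e^t$ plus a linear combination of the $F_s(W_n)$. As $e^t$ is affine in $Z$, this is a maximum of minima of at most $D$ affine functions of $W_n$. By (8), $z_{n+1}\le1+Dz_n$, and so $z_n\le2D^n$. Now (9) gives $M(n)-1\le|S||A|^2D^{n-1}$, and (1) completes the proof. □

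For four states, large $|A|$, $\Delta\ge3$ and $n\ge5$, the worst case is therefore $|A|^{\Theta(n)}$.

### 6.2 Two and Three States

Fix the MDP and $\Delta$. If $F(1,0)=0$, then $X_n=0$ and $M(n)=N(n)=1$ for all $n$. So assume $F(1,0)\ne0$. Equation (2) is Picard iteration for a Lipschitz equation. Hence $W_n$ and $W_n'$ converge uniformly on $[0,\Delta]$ to its solution $W$ and to $W'$.

**LEMMA 4.** *For every $t^*\in[0,\Delta]$ there is a two-dimensional subspace $E$ with the following property. If a linear form $\ell$ does not vanish on $E$, then there is a neighborhood of $t^*$ in which $\ell(W_n)$ has at most two zeros for all large $n$.*

PROOF. Let $\omega_0=W(t^*)$ and $\omega_1=W'(t^*)=(e^{t^*},F(\omega_0))$. All limits below are taken as $n\to\infty$ and $t\to t^*$. We have $W_n(t)\to\omega_0$ and $W_n'(t)\to\omega_1$, so the conclusion holds whenever $\ell(\omega_0)\ne0$ or $\ell(\omega_1)\ne0$. If the two vectors are independent, let $E$ be their span.

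Otherwise $\omega_0=\kappa\omega_1$ with $\kappa=Z(t^*)e^{-t^*}$. For interruptible actions $\kappa=1$. Then $e^{t-t^*}\omega_0$ solves $W'=(Z,F(W))$, and so it equals $W$ by uniqueness. Since $X(0)=0$, this forces $X\equiv0$ and $F(1,0)=0$, which we excluded.

For atomic actions $0\le\kappa<1$ and $\omega_1=(e^{t^*},\kappa F(\omega_1))$. Here $F(\omega_1)\ne0$, since otherwise $\omega_1=(e^{t^*},0)$ and $F(1,0)=0$. So $\omega_1$ and $\omega_2=(e^{t^*},F(\omega_1))$ are independent. Let $E$ be their span.

The vector $\bar W_n=W_n/(1-e^{-t})$ tends to $\omega_1$. For $t^*=0$ this follows from $W_n(t)=\int_0^tW_n'$. Away from finitely many times, a locally constant policy gives $F(W_n)=JW_n$ for one of finitely many matrices $J$. At such times

$$W_{n+1}''=(e^t,JW_n')=\big(e^t,\ F(\bar W_n)+J(W_n'-\bar W_n)\big)\to\omega_2 .$$

The derivative $W_{n+1}'$ is Lipschitz. So if $\ell(\omega_2)\ne0$, then $\ell(W_n)$ is strictly convex or strictly concave near $t^*$ for all large $n$. □

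**THEOREM 4.** *Fix an MDP and a deadline.*

*(i) With two states, $N(n)=O(n)$ in both models.*

*(ii) With three states, $N(n)=O(n^2)$ if actions are interruptible, or if they are atomic and the reward depends only on the state entered.*

PROOF. (i) Here $E=\mathbb R^2$, so Lemma 4 applies to every nonzero tie form. Compactness of $[0,\Delta]$ and (9) give $M(n)=O(1)$. Now apply (1).

(ii) First let actions be interruptible, and fix $t^*$. The forms on $\mathbb R^3$ that vanish on $E$ are the multiples of one form $\ell_0$. Put $f_n=\ell_0(W_n)$. Since $Z'=Z$, the derivative $f_{n+1}'=\ell_0(Z,F(W_n))$ is a maximum of minima of at most $D$ linear forms $\psi_i(W_n)$.

Choose an interval around $t^*$ on which Lemma 4 applies to all tie forms and all $\psi_i$ that are not multiples of $\ell_0$. For large $n$, cut it at the at most $2D$ zeros of these $\psi_i(W_n)$. Inside each part, the sign of every $\psi_i(W_n)$ is determined by the sign of $f_n$, taken in $\{-,0,+\}$. Signs commute with maxima and minima, so the same holds for the sign of $f'_{n+1}$.

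Now cut further at the sign changes of $f_n$. Inside each new part, $f_n$ takes at most two of the three signs, and hence so does $f_{n+1}'$. By continuity, $f_{n+1}'$ cannot be both positive and negative there. So (8) gives

$$\mathrm{sc}(f_{n+1})\le\mathrm{sc}(f_n)+2D+1$$

on the chosen interval. These numbers are finite by the proof of Theorem 3, so $\mathrm{sc}(f_n)=O(n)$ there. Compactness and (9) give $M(n)=O(n)$, and (1) gives $N(n)=O(n^2)$.

Now let actions be atomic, with reward $R_{s'}$ for entering $s'$. Put $\tilde V^0=0$ and $\tilde V^{n+1}_s=p\diamond(R_s+V^n_s)$. Then $V^n_s=\max_a\sum_{s'}P(s'|s,a)\tilde V^n_{s'}$. So $\tilde V^n$ is the interruptible iteration with rewards $R(s,a)=R_s$, and its policies at iteration $n+1$ are the atomic policies at iteration $n$. Again $M(n)=O(n)$, and (1) applies. □

The proof of (i) works for any number of states if no nonzero tie form vanishes on any of the subspaces $E$. Superlinear growth therefore requires a degenerate tie in the limit. Our construction has such ties, since $u$ and $v$ tend to $0$ on $[1,\Delta]$.

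## 7. SUMMARY

CPH updates each piece of a value function cheaply, but we showed that the number of pieces of its exact iterates can grow exponentially on a fixed MDP with four states, and never faster than exponentially on any fixed MDP. On a fixed ten-state MDP, looking up the exact policy is PSPACE-hard, so a different representation is unlikely to help. Four states are necessary for exponential growth when actions are interruptible. For atomic actions two states are too few, and the case of three states with general rewards remains open. Our examples use exact ties and very small value differences, so they are consistent with the good performance reported for CPH at moderate accuracy.
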